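# A sharp threshold for the robustness of meta-stable clustering in mean-field transformer models

Claude

*Autonomous unpublished manuscript*

## Abstract

Bruno, Pasqualotto and Agazzi showed that $N$ i.i.d. uniform tokens, evolving under self-attention with identity weights, develop the pattern of the fastest-growing spherical harmonic, of degree $k_{max}$. We determine how far the assumption on the weights can be relaxed. We perturb the attention matrices by $\varepsilon$, or insert linear layers of size $\varepsilon$, possibly random. In every dimension there is an explicit $\alpha_c>0$ such that the original pattern survives when $\varepsilon\ll N^{-\alpha_c}$ and is generically replaced when $N^{-\alpha_c}\ll\varepsilon\ll1$. The new pattern has the even degree $k_*$ that maximizes the growth rate *divided by the degree*. On the circle, at large inverse temperature $\beta$, we follow both patterns through the fully nonlinear phase. The tokens form exactly $k_{max}\sim\sqrt{2\beta}$ equal clusters below the threshold and exactly $k_*\sim\sqrt\beta$ above it, and $\alpha_c\sim\sqrt{e/(4\beta)}$.

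## 1 Introduction

Tokens passing through a deep transformer can be modeled as interacting particles on a sphere, with depth playing the role of time [1, 2]. These particles gather into several long-lived clusters before they collapse. Bruno, Pasqualotto and Agazzi [3] explained the origin of these clusters for identity weights and uniform random tokens. Sampling noise excites every spherical harmonic at size $N^{-1/2}$, the harmonics of degree $k$ grow at a rate $\gamma_k$, and the degree $k_{max}$ with the largest rate wins.

They suggest that their analysis may extend to weights with $Q^\top K=V$, and they ask how randomly initialized linear layers affect the emerging symmetry. For small perturbations one might expect little change, since the linearized operator has a spectral gap.

We show that the selected degree changes. A perturbation of size $\varepsilon$ acts at first order only on degree 2, and it reaches degree $2j$ at order $\varepsilon^j$. That degree becomes visible at depth $j\ln(1/\varepsilon)/\gamma_{2j}$, so the winner maximizes $\gamma_k/k$ over even $k$. On the circle with $\beta=20$, for example, the forced mode is 2, the fastest mode is 6, and the pattern that appears has 4-fold symmetry.

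**Contributions.**

1. In every dimension, we identify the limiting dynamics on both sides of the threshold $\varepsilon=N^{-\alpha_c}$, with polynomial error bounds (Theorem 4.1).
2. We prove that the new pattern has nonzero amplitude for $Q^\top K=V=I+\varepsilon S$ with any non-scalar symmetric $S$, for almost every constant perturbation, and almost surely for random linear layers (Proposition 4.2).
3. On the circle, for large $\beta$, we prove that both patterns converge to equal, equally spaced clusters (Theorem 4.3). For $k_{max}$ this convergence is Assumption 3 of [3].
4. In that setting we deduce that, for $Q^\top K=V=I+\varepsilon S$ with small fixed $\varepsilon>0$, the configuration predicted in [3] is not approached at any depth (Corollary 4.4).

**Related works.** The closest work is [3]. The case $\varepsilon=0$ of Theorem 4.1(a) is a quantitative form of its linear and quasi-linear results, and we follow its strategy for that case. Selection of the fastest mode is also used to predict cluster numbers in [4, 5], and meta-stability of already separated clusters is proved in [6]. For non-identity weights, [7, 8] study equilibria and their stability, while [9, 10] describe concentration near a dominant eigenspace at large $\beta$. Perceptron drifts are studied in [11], where simulations show that they fix the cluster locations. Synchronization by random layers is studied in [12, 13]. To our knowledge, the threshold, the index $k_*$ and the resulting cluster count are new.

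We use Grenier's high-order approximation scheme [14] and the parametrization of non-resonant invariant manifolds [15]. Keeping the top harmonic at each order of an expansion recalls Moore's analysis of vortex sheets [16]. The ratio $\gamma_k/k$ resembles the linear spreading speed of an invasion front [17], although here the spreading takes place in frequency.

**Structure of the paper.** Section 2 defines the model and Section 3 states two tools. Section 4 contains the results and Section 5 the open questions. All proofs are in the appendices.

## 2 Framework and notation

Fix $d\ge2$ and $\beta>0$. We identify functions on $\mathbb S^{d-1}$ with densities with respect to the uniform probability measure $\mu_\infty$, so that $\mu_\infty=1$. Let $P_xy=y-\langle x,y\rangle x$. The tokens start i.i.d. uniform and solve
$$\dot x_i=\chi^\varepsilon_t[\mu_t](x_i),\qquad \mu_t=\frac1N\sum_{i=1}^N\delta_{x_i(t)},$$
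where $\varepsilon\in[0,1]$ and
$$\chi^\varepsilon_t[\mu](x)=P_x\int\Big(e^{\beta\langle(I+\varepsilon A_t)x,\,y\rangle}(I+\varepsilon B_t)y+\varepsilon M_tx\Big)\,d\mu(y).$$
Thus $K^\top Q=I+\varepsilon A_t$, $V=I+\varepsilon B_t$, and $\varepsilon M_t$ is a linear layer. For $\varepsilon=0$ this is the unnormalized model (USA) of [2, 3]. The empirical measure solves
$$\partial_t\mu=\mathcal N^\varepsilon(\mu,\mu),\qquad \mathcal N^\varepsilon(f,g):=-\operatorname{div}\big(f\,\chi^\varepsilon_t[g]\big).\tag{1}$$
The map $\mathcal N^\varepsilon$ is bilinear. We write $\sum_l\varepsilon^l\mathcal N_l$ for its Taylor series in $\varepsilon$.

**Assumption 1.** The matrix paths $A,B,M$ are bounded, measurable and independent of the tokens.

Constants may depend on $d$, $\beta$ and these paths, but not on $N$, $\varepsilon$ or $t$.

Let $\mathbb H_k$ be the space of spherical harmonics of degree $k$, with orthogonal projection $\Pi_k$. The space $\mathbb V_n=\mathbb H_n\oplus\mathbb H_{n-2}\oplus\cdots$ consists of the restrictions of homogeneous polynomials of degree $n$. For $Y\in\mathbb H_k$, extended homogeneously, and $v\in\mathbb R^d$, the Funk–Hecke formula gives
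$$\frac1\beta\int e^{\beta\langle v,y\rangle}Y(y)\,d\mu_\infty(y)=F_k(|v|^2)Y(v),\qquad F_k(u)=\frac{\Gamma(d/2)}{\beta}\sum_{l\ge0}\frac{(\beta/2)^{k+2l}u^l}{l!\,\Gamma(k+l+d/2)}.\tag{2}$$
Hence $\chi^0[1]=0$, and the linearized operator $\mathcal L=\mathcal N_0(1,\cdot)$ acts on $\mathbb H_k$ as multiplication by
$$\gamma_k=k(k+d-2)F_k(1).$$
For $d=2$ we have $F_k(1)=I_k(\beta)/\beta$, where $I_k$ is the modified Bessel function.

**Assumption 2.** The sequence $\gamma_k$ has a unique maximizer $k_{max}$. The sequence $\gamma_k/k$ has a unique maximizer $k_*$ among even $k\ge2$.

This excludes only countably many $\beta$, because $\gamma_k/\gamma_l$ is a nonconstant analytic function of $\beta$ for distinct $k,l\ge1$. Set
$$\gamma_{max}=\gamma_{k_{max}},\qquad j_*=\frac{k_*}2,\qquad \lambda=\frac{\gamma_{k_*}}{j_*},\qquad \alpha_c=\frac{\gamma_{k_*}}{k_*\gamma_{max}}.$$
By definition, for $j\ge1$ and $0\le i\le j$,
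$$\gamma_{2i}\le j\lambda,\quad\text{with equality only if } i=j=j_*.\tag{3}$$

We fix an even integer $s>d/2+1$ and write $\|\cdot\|_{-s}$ for the $H^{-s}$ norm defined by $1-\Delta$. Probability measures form a bounded set in $H^{1-s}$. The 1-Wasserstein distance is denoted by $W_1$.

## 3 Stability estimates and eternal solutions

The first lemma gives a Dobrushin-type estimate and a version with the sharp rate near the uniform measure.

**Lemma 3.1 (Stability).** Let $s'\in\{s,s+2\}$, and let $\mu$ be a probability solution of (1) on $[t_0,t_1]$. Let $\partial_tf=\mathcal N^\varepsilon(f,f)+R$, with $f$ bounded in $H^{1-s'}$ and $R$ bounded in $H^{-s'}$. Put $h=\mu-f$ and
$$H_\gamma(t)=e^{\gamma(t-t_0)}\|h_{t_0}\|_{-s'}+\int_{t_0}^te^{\gamma(t-\tau)}\|R_\tau\|_{-s'}\,d\tau .$$

(i) There is a constant $C_0\ge\gamma_{max}$ such that $\|h_t\|_{-s'}\le H_{C_0}(t)$ whenever $f$ is probability-valued or $\sup_t\|f_t-1\|_{1-s'}\le1$.

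(ii) If $\sup_t\|f_t\|_{-s'}+\int_{t_0}^{t_1}(\varepsilon+\|f_t-1\|_{1-s'})\,dt\le D$, then $\|h_t\|_{-s'}\le C_DH_{\gamma_{max}}(t)$.

The limiting dynamics are unperturbed solutions that leave the uniform measure at time $-\infty$. Let $k\in\{k_{max},k_*\}$ and $Y\in\mathbb H_k$. Define $Y_n\in\mathbb V_{nk}$ by
$$Y_1=Y,\qquad (n\gamma_k-\mathcal L)Y_n=\sum_{0<i<n}\mathcal N_0(Y_i,Y_{n-i})\quad(n\ge2).\tag{4}$$
The right side lies in $\mathbb V_{nk}$ by Lemma B.1. The operator on the left is invertible on this space. This is immediate for $k_{max}$ and follows from (3) for $k_*$.

**Lemma 3.2 (Eternal solutions).** Equation (1) with $\varepsilon=0$ has a unique probability solution $(f^Y_t)_{t\in\mathbb R}$ such that, for every $J\ge0$,
$$\Big\|f^Y_t-1-\sum_{n=1}^Je^{n\gamma_kt}Y_n\Big\|_{-s}\le C_Je^{(J+1)\gamma_kt}\qquad(t\le0).\tag{5}$$
The constants are uniform for bounded $Y$. The map $Y\mapsto f^Y$ commutes with $O(d)$, and multiplying $Y$ by $e^{\gamma_k\tau}$ shifts time by $\tau$.

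In particular, $f^Y_t$ keeps every symmetry of $Y$ at all times.

## 4 Dynamic meta-stability results

### 4.1 Setup and discussion

Two effects push the tokens away from the uniform measure. Sampling noise has size $\delta(t)=N^{-1/2}e^{\gamma_{max}t}$. The response to the perturbed weights is a series in $\eta(t)=\varepsilon e^{\lambda t}$, whose leading term at large depth has size $\eta^{j_*}$. The quantities $\delta$ and $\eta$ reach 1 at the depths
$$T_N=\frac{\ln N}{2\gamma_{max}},\qquad T_\varepsilon=\frac{\ln(1/\varepsilon)}{\lambda},$$
which coincide exactly when $\varepsilon=N^{-\alpha_c}$.

The profile created by sampling is $G_N=\sqrt N\,\Pi_{k_{max}}\mu_0$. It converges in law to a standard Gaussian vector of $\mathbb H_{k_{max}}$.

To define the other profile, expand the solution of (1) started from $\mu_\infty$ as $\sum_j\varepsilon^j\rho_j(t)$. Then $\rho_0=1$ and, for $j\ge1$,
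$$\partial_t\rho_j=\sum_{i+i'+l=j}\mathcal N_l(\rho_i,\rho_{i'}),\qquad\rho_j(0)=0.\tag{6}$$
We show in Appendix B that the limit
$$Z=\lim_{t\to\infty}e^{-\gamma_{k_*}t}\rho_{j_*}(t)$$
exists and belongs to $\mathbb H_{k_*}$. It depends on the weights and not on the tokens.

### 4.2 Precise statements

Assumptions 1 and 2 are in force throughout.

**Theorem 4.1 (Sharp threshold).** Let $d\ge2$. There are constants $c,C>0$ and a tight sequence of random variables $\Xi_N$ such that the following holds for all $\varepsilon\in[0,1]$ and $t\ge0$.

(a) If $\varepsilon\le N^{-\alpha_c}$, then
$$W_1\big(\mu_t,f^{G_N}_{t-T_N}\big)\le \Xi_N\,e^{C(t-T_N)_+}\big(N^{-c}+e^{-c(T_\varepsilon-T_N)}\big).$$

(b) If $\varepsilon\ge N^{-\alpha_c}$, then
$$W_1\big(\mu_t,f^{Z}_{t-T_\varepsilon}\big)\le e^{C(t-T_\varepsilon)_+}\big(C\varepsilon^{c}+\Xi_Ne^{-c(T_N-T_\varepsilon)}\big).$$

Part (b) describes a nontrivial pattern when $Z\ne0$, which is the typical situation.

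**Proposition 4.2 (Nonzero amplitude).** We have $Z\neq0$ in each of the following cases.

(i) $(A,B,M)=(\theta_1S,\theta_2S,\theta_3S)$, where $S$ is symmetric and not a multiple of $I$, and the constants $\theta_i\ge0$ are not all zero. In this case $Z$ is a positive multiple of $\Pi_{k_*}\langle x,Sx\rangle^{k_*/2}$.

(ii) $(A,B,M)$ is constant and lies outside a Lebesgue-null set.

(iii) Almost surely, if $A=B=0$ and $M_t=M^{(\lfloor t\rfloor)}$, where the $M^{(n)}$ are i.i.d. bounded random matrices whose law has a density.

For $d=2$, let $\mathcal C_k$ be the set of rotations of $\frac1k\sum_{j=0}^{k-1}\delta_{2\pi j/k}$.

**Theorem 4.3 (Clustering phase).** Let $d=2$. As $\beta\to\infty$,
$$k_{max}\sim\sqrt{2\beta},\qquad k_*\sim\sqrt\beta,\qquad \alpha_c\sim\sqrt{e/(4\beta)}.$$
There is $\beta_0$ such that, for $\beta\ge\beta_0$, $k\in\{k_{max},k_*\}$ and $0\ne Y\in\mathbb H_k$, the measure $f^Y_t$ converges in $W_1$ to an element of $\mathcal C_k$ as $t\to\infty$.

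We take $\beta_0$ large enough that also $k_*<k_{max}<2k_*$.

**Corollary 4.4.** Let $d=2$ and $\beta\ge\beta_0$.

(a) Suppose that $Z\ne0$ and $\varepsilon=N^{-\alpha}$. Set $(k,T)=(k_{max},T_N)$ if $\alpha>\alpha_c$, and $(k,T)=(k_*,T_\varepsilon)$ if $0<\alpha<\alpha_c$. There is $c>0$ such that, whenever $1\ll\tau_N\ll\ln N$,
$$\sup_{T+\tau_N\le t\le T+c\ln N}W_1(\mu_t,\mathcal C_k)\to0\quad\text{in probability.}$$

(b) Let $Q^\top K=V=I+\varepsilon S$ and $M=0$, with $S$ as in Proposition 4.2(i). There are $\varepsilon_0,c_0>0$ such that, for every fixed $\varepsilon\in(0,\varepsilon_0)$,
$$\mathbb P\Big(\inf_{t\ge0}W_1(\mu_t,\mathcal C_{k_{max}})\ge c_0\Big)\to1\qquad\text{as }N\to\infty .$$

Thus the limits $N\to\infty$ and $\varepsilon\to0$ do not commute, and the two orders give cluster numbers in asymptotic ratio $\sqrt2$.

### 4.3 Description of the proof

**Cascade phase.** The coefficient $\rho_j$ has degree at most $2j$, so by (3) it grows at most like $e^{j\lambda t}$. This lets Grenier's scheme close even when faster modes are present. Evaluating top-degree terms at complex null vectors gives a scalar recursion with nonnegative coefficients, which rules out cancellation in $Z$.

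**Competition with sampling.** Up to depth $\min(T_N,T_\varepsilon)$, the two deviations from $\mu_\infty$ add with an error $O(\delta\eta)$. The first to reach order one determines the pattern.

**Clustering phase.** Symmetry does not determine the number of clusters. For $k_*$, the midpoints between the clusters become attracting once they hold about 12% of the mass, so a limit with $2k_*$ clusters must be excluded. We bound the Fourier coefficients up to a fixed amplitude of order one. We then show that 89% of the mass moves monotonically to the $k_*$ main clusters, and that the rest must follow.

## 5 Conclusions and future works

The selection of $k_{max}$ tolerates perturbations of the weights of size $o(N^{-\alpha_c})$. When $k_*\neq k_{max}$, this range cannot be enlarged in order of magnitude. Beyond it, the weights select a different pattern, independent of the sample.

Several questions remain. We do not describe the critical window $\varepsilon\asymp N^{-\alpha_c}$. Theorem 4.1 holds in all dimensions, but we count clusters only for $d=2$ and $\beta\ge\beta_0$, and we do not compute $\beta_0$. Softmax normalization and layers that are white noise in depth are not treated.

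# Appendix

## A Stability and eternal solutions

*Proof of Lemma 3.1.* We have $\partial_th=\mathcal N^\varepsilon(h,\mu)+\mathcal N^\varepsilon(f,h)-R$. The kernel is smooth, so $\chi^\varepsilon_t$ and its $\varepsilon$-derivatives are bounded from $H^{-s'}$ to every $C^m$. Therefore
$$\|\mathcal N^\varepsilon(f,h)-\mathcal Lh\|_{-s'}\le C(\varepsilon+\|f-1\|_{1-s'})\|h\|_{-s'}.$$

Put $\chi=\chi_t^\varepsilon[\mu]$, $\Lambda=1-\Delta$ and $\psi=\Lambda^{-s'}h\in H^{s'+1}$. Then
$$\langle\mathcal N^\varepsilon(h,\mu),h\rangle_{-s'}=\langle\Lambda^{s'/2}\psi,\Lambda^{s'/2}(\chi\cdot\nabla\psi)\rangle_{L^2}\le C\|\chi\|_{C^{s'}}\|h\|_{-s'}^2.$$
Indeed, $[\Lambda^{s'/2},\chi\cdot\nabla]$ is a differential operator of order $s'$, and $\int\phi\,\chi\cdot\nabla\phi=-\frac12\int\phi^2\operatorname{div}\chi$. Since $\|\chi\|_{C^{s'}}\le C(\varepsilon+\|\mu-1\|_{-s'})$, we obtain
$$\frac d{dt}\|h\|_{-s'}\le\Big(\gamma_{max}+C\big(\varepsilon+\|\mu-1\|_{-s'}+\|f-1\|_{1-s'}\big)\Big)\|h\|_{-s'}+\|R\|_{-s'}.$$
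Gronwall's lemma gives (i).

For (ii), use $\|\mu-1\|_{-s'}\le\|f-1\|_{1-s'}+\|h\|_{-s'}$ and write $H=H_{\gamma_{max}}$. As long as $\int_{t_0}^t\|h\|_{-s'}\le1$, Gronwall's lemma gives $\|h_t\|_{-s'}\le C'H(t)$, with $C'$ depending on $D$. Suppose that the integral reaches 1 at $t'$. Since $e^{-\gamma_{max}t}H(t)$ is nondecreasing, $1\le C'H(t')/\gamma_{max}$. For $t\ge t'$ we then have $H(t)\ge\gamma_{max}/C'$, while $\|h_t\|_{-s'}\le C+D$. This proves (ii). ∎

*Proof of Lemma 3.2.* Let $f^J_t=1+\sum_{n\le J}e^{n\gamma_kt}Y_n$. By (4), its residual is $O(e^{(J+1)\gamma_kt})$ for $t\le0$. Each $Y_n$ has mean zero. So for $t$ below some $t_J\le0$, the function $f_t^J$ is a probability density with $\|f^J_t-1\|_{1-s}\le1$.

Take $(J+1)\gamma_k>C_0$ and start an exact solution from $f^J_{t_0}$. By Lemma 3.1(i), it stays within $C_Je^{(J+1)\gamma_kt}$ of $f^J_t$ on $[t_0,t_J]$, uniformly in $t_0$. As $t_0\to-\infty$, the Arzelà–Ascoli theorem yields an eternal solution with the same bound. Enlarging $C_J$ extends the bound to $t\le0$.

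By Lemma 3.1(i), two eternal solutions whose distance is $o(e^{C_0t})$ as $t\to-\infty$ coincide. This proves uniqueness and independence of $J$, and hence (5) for every $J$. The constants depend on $Y$ only through a bound on its norm. The last two assertions follow from uniqueness. ∎

## B The cascade phase

### B.1 Degrees and symbols

Fix $\xi\in\mathbb C^d$ with $\xi\cdot\xi=0$, where the dot product is bilinear. For $f\in\mathbb V_n$, let $[f]_n$ be the value at $\xi$ of the homogeneous polynomial of degree $n$ that extends $f$. This symbol is multiplicative and vanishes on $\mathbb V_{n-2}$.

Put $\mathsf a=\xi\cdot A_t\xi$, $\mathsf b=\xi\cdot B_t\xi$ and $\mathsf m=\xi\cdot M_t\xi$. Define $\phi_{n,l}$ by
$$\sum_l\varepsilon^l\phi_{n,l}=nF_n(1+2\varepsilon\mathsf a)+2\varepsilon(\mathsf a+\mathsf b)F_n'(1+2\varepsilon\mathsf a)+\varepsilon\mathsf m\,\mathbf 1_{n=0}.$$
By (2), $\phi_{n,l}$ is a homogeneous polynomial of degree $l$ in $(\mathsf a,\mathsf b,\mathsf m)$ with nonnegative coefficients.

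**Lemma B.1.** If $f\in\mathbb V_m$ and $g\in\mathbb V_n$, then $\mathcal N_l(f,g)\in\mathbb V_{m+n+2l}$ and
$$[\mathcal N_l(f,g)]_{m+n+2l}=(m+n+2l+d-2)\,\phi_{n,l}\,[f]_m[g]_n.$$

*Proof.* It suffices to treat $g\in\mathbb H_n$, since lower harmonics then contribute terms with zero symbol. Differentiate (2) at $v=(I+\varepsilon A)x$ and use $P_xx=0$. This gives $\chi^\varepsilon[g]=P_xU$, where
$$U=F_n(|v|^2)(I+\varepsilon B)\nabla g(v)+2\varepsilon F_n'(|v|^2)\,g(v)\,(A+B+\varepsilon BA)x+\varepsilon Mx\int g\,d\mu_\infty$$
and $|v|^2=1+2\varepsilon\,x\cdot Ax+\varepsilon^2|Ax|^2$.

The coefficient of $\varepsilon^l$ in $U$ is a polynomial field whose degrees are at most $n+2l-1$ and have that parity. Its part $U_l$ of degree $n+2l-1$ is obtained by replacing $|v|^2$ with $1+2\varepsilon\,x\cdot Ax$, replacing $v$ with $x$ elsewhere, and dropping $\varepsilon B\nabla g$ and $\varepsilon BA$. Hence $\xi\cdot U_l(\xi)=\phi_{n,l}[g]_n$.

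For a homogeneous polynomial field $X$ of degree $p$,
$$-\operatorname{div}_{\mathbb S^{d-1}}(P_xX)=(p+d-1)\,x\cdot X-\operatorname{div}_{\mathbb R^d}X.$$
The first term lies in $\mathbb V_{p+1}$ and the second in $\mathbb V_{p-1}$. Apply this identity to the homogeneous parts of $fU$. ∎

### B.2 The response to the weights

**Proposition B.2.** The limit $Z$ exists and lies in $\mathbb H_{k_*}$. The solution $g$ of (1) with $g_0=1$ satisfies, for $0\le t\le T_\varepsilon$,
$$\|g_t-1\|_{-s}\le C\eta(t),\qquad\|g_t-f^Z_{t-T_\varepsilon}\|_{-s}\le C\varepsilon^c.$$

*Proof.* Since $\mathcal N_0(\cdot,1)=0$, equation (6) reads $\partial_t\rho_j=\mathcal L\rho_j+S_j$, where $S_j$ collects the terms with $i,i'<j$. Lemma B.1 gives $\rho_j\in\mathbb V_{2j}$. We claim that, for $j\ge1$,
$$e^{-j\lambda t}\rho_j(t)=\bar\rho_j+O(e^{-\kappa_jt})\quad\text{for some }\bar\rho_j\text{ and some }\kappa_j>0.\tag{7}$$

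Assume (7) for smaller indices. The terms of $S_j$ with $l\ge1$ are $O(e^{(j-1)\lambda t})$. Therefore $e^{-j\lambda t}S_j$ converges exponentially fast to
$$\bar S_j=\sum_{0<i<j}\mathcal N_0(\bar\rho_i,\bar\rho_{j-i}).$$
If $j\ne j_*$, then $\mathcal L-j\lambda$ is negative definite on $\mathbb V_{2j}$ by (3). Thus (7) holds with $\bar\rho_j=(j\lambda-\mathcal L)^{-1}\bar S_j$. In particular, $\bar\rho_j=0$ for $j<j_*$, and so $\bar S_{j_*}=0$.

If $j=j_*$, the components of $e^{-j\lambda t}\rho_j$ of degree less than $k_*$ decay exponentially. The top component converges exponentially fast to
$$Z=\int_0^\infty e^{-\gamma_{k_*}t}\,\Pi_{k_*}S_{j_*}(t)\,dt.$$
This proves (7). By induction, $\bar\rho_j=0$ unless $j_*$ divides $j$, and $\bar\rho_{nj_*}$ is the coefficient $Y_n$ of (4) with $Y=Z$.

Fix $J$ with $(J+1)\lambda\ge2C_0$ and let $g^J=\sum_{j\le J}\varepsilon^j\rho_j$. On $[0,T_\varepsilon]$ we have $\varepsilon\le\eta\le1$. So $g^J-1=O(\eta)$ and the residual of $g^J$ is $O(\eta^{J+1})$, in every Sobolev norm. Since $\varepsilon T_\varepsilon$ is bounded, Lemma 3.1(ii) gives $\|g_t-g^J_t\|_{-s}\le C\eta^{J+1}$. The first bound follows.

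Let $\kappa=\min(\lambda,\kappa_1,\dots,\kappa_J)$. By (5) and (7),
$$\|g_t-f^Z_{t-T_\varepsilon}\|_{-s}\le C\big(\eta e^{-\kappa t}+\eta^{J+1}\big)\le C\big(e^{-\kappa T_\varepsilon}+e^{-2C_0(T_\varepsilon-t)}\big).$$
This is $O(e^{-\kappa T_\varepsilon})$ up to time $T_\varepsilon-\kappa T_\varepsilon/(2C_0)$. On the remaining interval, apply Lemma 3.1(i) with $f=f^Z_{\cdot-T_\varepsilon}$, whose residual in (1) is $O(\varepsilon)=O(e^{-\kappa T_\varepsilon})$. This gives the bound $Ce^{-\kappa T_\varepsilon/2}$. ∎

*Proof of Proposition 4.2.* Put $\sigma_j=[\rho_j]_{2j}$. By Lemma B.1, $\sigma_0=1$ and
$$\dot\sigma_j=(2j+d-2)\sum_{i+i'+l=j}\phi_{2i',l}\,\sigma_i\sigma_{i'},\qquad\sigma_j(0)=0.$$
The coefficient of $\sigma_j$ on the right is $\gamma_{2j}$.

Suppose that $\mathsf a,\mathsf b,\mathsf m\ge0$ at all times and that their sum is not almost everywhere zero. Then every $\sigma_j$ is nonnegative and $e^{-\gamma_{2j}t}\sigma_j$ is nondecreasing. Since $\phi_{0,1}=2F_0'(1)(\mathsf a+\mathsf b)+\mathsf m$, the function $\sigma_1$ is eventually positive. For $j\ge2$ the sum contains the term $2F_2(1)\sigma_{j-1}\sigma_1$, so every $\sigma_j$ is eventually positive. Hence $[Z]_{k_*}>0$.

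(i) Take $\xi=e_1+ie_2$, where $e_1,e_2$ are orthonormal eigenvectors of $S$ and $e_1$ has the strictly larger eigenvalue. Then $\xi\cdot S\xi>0$, so $Z\ne0$. By homogeneity, $[Z]_{k_*}=c\,(\xi\cdot S\xi)^{j_*}$ for every null $\xi$, with the same $c>0$. A polynomial that vanishes on all null vectors is divisible by $|x|^2$, which gives the formula for $Z$.

(ii) For constant matrices, $Z$ is a pointwise limit of polynomials of degree $j_*$ in their entries. It is therefore a polynomial, and it is not identically zero by (i).

(iii) Condition on $M^{(1)},M^{(2)},\dots$. Then $Z$ is a polynomial in $M^{(0)}$. Its part of degree $j_*$ is the amplitude for the path $M^{(0)}\mathbf 1_{[0,1)}$, which is nonzero at $M^{(0)}=S$ by the positivity argument above. A nonzero polynomial vanishes only on a null set. ∎

## C Proof of Theorem 4.1

We have $\mathbb E\|\mu_0-1\|_{-s}^2=C/N$, so $\Theta_N=\sqrt N\|\mu_0-1\|_{-s}$ is tight. Let $T=\min(T_N,T_\varepsilon)$. We first work on $[0,T]$.

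**Part (b).** By Proposition B.2, Lemma 3.1(ii) applies with $f=g$ and $s'=s+2$. It gives $\|\mu_t-g_t\|_{-s-2}\le C\Theta_N\delta(t)$. Hence
$$\|\mu_t-f^Z_{t-T_\varepsilon}\|_{-s-2}\le C\varepsilon^c+C\Theta_Ne^{-\gamma_{max}(T_N-T_\varepsilon)}.$$

**Part (a).** In this part the prefactors, but not the exponents, may depend on an upper bound for $\Theta_N$. Let $\nu$ be the unperturbed solution started from $\mu_0$, and put $\varrho=\nu-1$. Lemma 3.1(ii) with $f=1$ gives $\|\varrho_t\|_{-s}\le C\delta(t)$.

Let $\kappa=\gamma_{max}-\max_{k\neq k_{max}}\gamma_k>0$. Duhamel's formula for $\partial_t\varrho=\mathcal L\varrho+\mathcal N_0(\varrho,\varrho)$, together with (5) for $J=1$, gives
$$\|\nu_t-f^{G_N}_{t-T_N}\|_{-s-2}\le C\delta(t)\big(e^{-\kappa t}+\delta(t)\big).$$
Use this bound up to $T_N/2$, and then apply Lemma 3.1(ii) on $[T_N/2,T_N]$. The distance is at most $CN^{-c}$ on all of $[0,T_N]$.

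Next take $f=g+\varrho$, so that $f_0=\mu_0$. Its residual in (1) is
$$\big[\mathcal N_0(1,\varrho)-\mathcal N^\varepsilon(g,\varrho)\big]+\big[\mathcal N_0(\varrho,1)-\mathcal N^\varepsilon(\varrho,g)\big]+(\mathcal N_0-\mathcal N^\varepsilon)(\varrho,\varrho).$$
This is $O(\eta\delta)$ in $H^{-s-2}$, because $\varepsilon\le\eta$ and $\delta\le1$. Lemma 3.1(ii) gives $\|\mu_t-f_t\|_{-s-2}\le C\eta\delta$. Therefore
$$\|\mu_t-\nu_t\|_{-s-2}\le C\eta(T_N)=Ce^{-\lambda(T_\varepsilon-T_N)}.$$

**Conclusion.** For $t\ge T$, apply Lemma 3.1(i) with $f$ equal to the relevant eternal solution. Its residual is $O(\varepsilon)$, which the errors above absorb, and we lose a factor $e^{C_0(t-T)}$. Finally, mollifying Lipschitz test functions gives
$$W_1(\mu,\mu')\le C\|\mu-\mu'\|_{-s-2}^{1/(s+2)}.$$
The theorem follows with $\Xi_N$ a nondecreasing function of $\Theta_N$. ∎

## D The clustering phase

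### D.1 Reduction to one period

Let $d=2$. Laplace's method gives $I_n(\beta)/I_0(\beta)-e^{-n^2/(2\beta)}\to0$, uniformly for bounded $n/\sqrt\beta$. Shifting the contour of the Fourier integral for $I_n$ by $i/\sqrt\beta$ gives
$$I_n(\beta)/I_0(\beta)\le e^{1-n/\sqrt\beta}\qquad(\beta\ge1).$$
The functions $x^2e^{-x^2/2}$ and $xe^{-x^2/2}$ have unique maxima on $[0,\infty)$, at $\sqrt2$ and at $1$. The three asymptotic formulas in Theorem 4.3 follow.

Let $k\in\{k_{max},k_*\}$ and $w_m=mI_{mk}(\beta)/I_k(\beta)$. For fixed $\beta$, these positive numbers decay faster than exponentially. As $\beta\to\infty$, they converge to $me^{-(m^2-1)}$ for $k_{max}$ and to $me^{-(m^2-1)/2}$ for $k_*$, and they are dominated by $Cme^{-m/2}$. We may therefore choose $\beta_0$ such that, for $\beta\geq\beta_0$,
$$k=k_{max}:\qquad\sum_{m\ge2}m^3w_m\le0.9,\tag{8}$$
$$k=k_*:\qquad0.446\le w_2\le0.4465,\qquad0.0549\le w_3\le0.055,\qquad\sum_{m\ge4}mw_m\le0.0092.\tag{9}$$
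The four limiting values are approximately $0.824$, $0.44626$, $0.05495$ and $0.00900$. Note that (9) implies $\sum_{m\ge4}w_m\le0.0023$.

By Lemma 3.2 we may take $Y=2\cos k\theta$. Then $f^Y_t$ is even and $2\pi/k$-periodic. Rescale time so that $\gamma_k=1$, and put
$$a=e^t,\qquad X=k\theta,\qquad r_n=\int\cos(nX)\,df^Y_t.$$
The characteristics solve $\dot X=-2\sum_mw_mr_m\sin mX$. Hence
$$\dot r_n=n\sum_{m\ge1}w_mr_m\big(r_{|n-m|}-r_{n+m}\big),\qquad r_0=1.\tag{10}$$
By (5),
$$|r_n|\le C_Jn^sa^{J+1}\qquad(n>J,\ t\le0).\tag{11}$$
Matching coefficients as $a\to0$ gives $r_1=a-a^3/2+O(a^4)$ and $r_n=b_na^n+O(a^{n+1})$, where
$$b_1=1,\qquad(1-w_n)b_n=\sum_{0<m<n}w_mb_mb_{n-m}\quad(n\geq2).\tag{12}$$

Write $u=\cos X=-\cos z$ with $z\in[0,\pi]$, and put $y=\ln\tan(z/2)$. Then $u=\tanh y$ and
$$\dot y=2p_t(u),\qquad p_t(u)=\sum_{m\ge1}w_mr_mU_{m-1}(u),$$
where $U_{m-1}(\cos X)=\sin(mX)/\sin X$. We use the bounds $|U_{m-1}(u)|\le m$ and $|U_{m-1}(u)|\le(1-u^2)^{-1/2}$.

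The velocity is $O(a)$ in $C^1$, so the flow extends back to $t=-\infty$. We label characteristics by $\zeta=z_{-\infty}$, which is uniform on $(0,\pi)$, and write $\mathsf E$ for the average over $\zeta$. To finish the proof of Theorem 4.3, it suffices to show that $y_t(\zeta)\to\infty$ for every label.

### D.2 The case $k=k_{max}$

For small $a$ we have $p_t=a+O(a^2)>0$ on $[-1,1]$. As long as $p$ stays positive, every $u_t(\zeta)$ increases, and so does $r_1$. The Chebyshev polynomial $\cos(m\arccos u)$ is $m^2$-Lipschitz on $[-1,1]$. Comparing with $t=-\infty$ therefore gives
$$|r_m|\le m^2\,\mathsf E[u_t-u_{-\infty}]=m^2r_1.$$
By (8), $p_t\ge0.1\,r_1(t)$. So positivity persists for all time, and $y_t\to\infty$. ∎

### D.3 The case $k=k_*$

From now on we assume (9). Put $t_1=\ln0.4$.

**Lemma D.1 (Fourier bounds).** For $t\le t_1$,
$$0.88a<r_1<a,\qquad a^2<r_2<1.9a^2,\qquad r_3>0.\tag{13}$$
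Moreover,
$$r_1\ge a-0.53a^3-1.05a^5,\qquad r_2\le1.807a^2+3.2a^6,\qquad|r_n|\le0.73\,(1.893a)^n\quad(n\ge1).$$

*Proof.* The expansions above give (13) for small $a$. Suppose that its non-strict version holds on $(-\infty,t']$ for some $t'\le t_1$. We prove all the stated bounds on this interval, which suffices by continuity.

*Step 1: a majorant.* Let $q=\tan(1.62a)$. Then $1.62a\le q\le1.893a<0.76$. Put
$$R_0=1,\qquad R_1=a,\qquad R_2=1.9a^2,\qquad R_n=0.73q^n\quad(n\ge3).$$
We have $R_n\le0.73q^n$ for all $n\ge1$, and
$$\frac{\dot q}q=1.62\,\frac aq(1+q^2)=(1+q^2)\frac{\arctan q}q\ge1+\frac{q^2}3\ge1+0.73q^6.$$
For $n\ge3$, separating $m=1$, $m=2$ and $m\ge3$ gives
$$\begin{aligned}\sum_mw_mR_m(R_{|n-m|}+R_{n+m})&\le R_n\Big[\frac aq(1+q^2)+0.8484\frac{a^2}{q^2}(1+q^4)+0.0573(1+0.73q^6)\Big]\\&\le R_n\frac{\dot q}q\Big[\frac1{1.62}+\frac{0.8484}{1.62^2}+0.0573\Big]\le0.998\,\frac{\dot R_n}n.\end{aligned}\tag{14}$$

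*Step 2: comparison.* Let $e_n=(|r_n|-R_n)_+$, so that $e_0=e_1=e_2=0$. Dividing (14) by $a^n$, letting $a\to0$ and using (12), we find by induction that $0<b_n<0.73\cdot1.62^n$ for $n\geq3$. Thus each $e_n$ vanishes for sufficiently negative $t$. By (10) and (14),
$$\dot e_n\le n\sum_mw_m\Big(|r_m|\big(e_{|n-m|}+e_{n+m}\big)+2e_m\Big)\quad\text{a.e.}$$

For $\vartheta\in[1/4,1/2]$, let $E=\sum_n\vartheta^ne_n$. For fixed $m$, a given $e_l$ occurs as $e_{|n-m|}$ or $e_{n+m}$ only for $n\in\{l+m,|l-m|\}$. For these $n$ we have $n\vartheta^n\le2lm\,4^m\vartheta^l$. Hence
$$\sum_n\vartheta^n\dot e_n\le\Omega(t)\sum_ll\,\vartheta^le_l+CE,\qquad\Omega(t)=\sum_mm\,4^{m+1}w_m|r_m|=O(a).$$

Split $(-\infty,t']$ into finitely many intervals on which $\int\Omega\le\ln2$. On each, let $\vartheta$ start from $1/2$ and solve $\dot\vartheta=-\Omega\vartheta$. Then $\dot E\le CE$. By (11) and the vanishing of each $e_n$ near $-\infty$, we have $E=O(a^J)$ for every $J$. So $E=0$ on the first interval, and then on all of them.

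We have proved that $|r_n|\le0.73q^n$ for $n\ge1$. In particular,
$$|r_3|\le5a^3,\qquad|r_4|\le9.4a^4,\qquad|r_5|\le18a^5,\qquad|r_mr_l|\le0.533\,(1.893a)^{m+l}\quad(m,l\ge1).$$

*Step 3: the first three equations.* By (9) and (10),
$$\dot r_1-r_1=-(1-w_2)r_1r_2-(w_2-w_3)r_2r_3+\mathcal E_1,\qquad|\mathcal E_1|\le2.8a^7.$$
The right side is negative and at least $-1.06a^3-4.2a^5$. Integrating from $-\infty$ gives
$$a>r_1\ge a-0.53a^3-1.05a^5\ge a-0.7a^3>0.88a.$$

Next,
$$\tfrac12\dot r_2-w_2r_2=r_1^2-r_3\big((1-w_3)r_1+w_3r_5\big)+\mathcal E_2,\qquad|\mathcal E_2|\le8.1a^6.$$
The factor multiplying $r_3$ lies in $[0,a]$. So the right side lies between $a^2-6.4a^4-8.1a^6$ and $a^2+8.1a^6$. Integration gives
$$a^2<1.8a^2-4.2a^4-3.2a^6\le r_2\le1.807a^2+3.2a^6<1.9a^2.$$

Finally, drop the nonnegative term $w_3r_3(1-r_6)$ from the third equation:
$$\tfrac13\dot r_3\ge(1+w_2)r_1r_2-r_1|r_4|-w_2r_2|r_5|-0.06a^5\ge1.27a^3-9.5a^5-15.4a^7.$$
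Hence $r_3\ge1.27a^3-5.7a^5-6.6a^7>0$ for $a\le0.4$. ∎

Define
$$b(\zeta)=2\arctan\big(1.7\tan(\zeta/2)\big),\qquad z_0=\arccos0.84=0.5735\ldots,\qquad\zeta_0=b^{-1}(z_0)=0.3435\ldots$$
Then $\tan(\zeta_0/2)=0.1734\ldots$, and the labels below $\zeta_0$ have mass $\zeta_0/\pi<0.11$.

**Lemma D.2 (Displacement).** We have $z_{t_1}(\zeta)\ge b(\zeta)$ for $\zeta\ge\zeta_0$, and $u_{t_1}(\zeta)\le0$ for $\zeta\le\zeta_0$.

*Proof.* Let $t\le t_1$. By Lemma D.1, the terms of $p_t$ with $m\ge4$ sum to at most $0.09a^4$ in absolute value. The term $w_3r_3(4u^2-1)$ is negative only for $|u|<1/2$, and there it is at least $-0.11r_2$. Consequently, for any $\ell\in[0.9,1]$,
$$p_t(u)\ge r_1-0.893\,\ell\,r_2-0.09a^4\qquad(u\ge-\ell).\tag{15}$$
With $\ell=1$ the right side is positive, so all characteristics move forward.

By Lemma D.1, twice the right side of (15) is at least $\frac d{dt}\big(\Phi(a)-\ell\Psi(a)\big)$, where
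$$\Phi(a)=2a-0.354a^3-0.045a^4-0.42a^5,\qquad\Psi(a)=1.614a^2+0.953a^6.$$
For $\zeta\ge\zeta_0$ we may use $\ell=0.95$ from the start. By $a=0.2$, the coordinate $y$ has gained at least $\Phi(0.2)-0.95\Psi(0.2)>0.335$. Then $\tan(z/2)>0.24$, so $u>-0.9$ and we may use $\ell=0.9$. The total gain by time $t_1$ is at least
$$\Phi(0.4)-0.9\,\Psi(0.4)-0.05\,\Psi(0.2)>0.532>\ln1.7.$$
This proves the first claim.

Lemma D.1 also gives $p_t\le2a$, so every gain is at most $1.6$. Since $e^{1.6}\tan(\zeta_0/2)<1$, the second claim follows. ∎

**Lemma D.3 (Trapping).** Let $t\ge t_1$, and suppose that $u_t(\zeta)\ge u_{t_1}(\zeta)$ for all $\zeta\ge\zeta_0$. Then $p_t\ge0.0007$ on $[-0.84,1]$.

*Proof.* Write $\tilde p(u)=r_1+2w_2r_2u+w_3r_3(4u^2-1)$ for the first three terms of $p_t$.

*The interval $[0,1]$.* By Lemma D.2, a label below $\zeta_0$ can lose at most 1 in $u$ after time $t_1$. Hence $r_1(t)\ge0.352-0.11>0.24$. These labels also contribute nothing to $\mathsf E[u_+(1+u_+)]$ at time $t_1$. The value of this average at time $t$ is therefore at least
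$$\mathsf E[u_{t_1}(1+u_{t_1})]=r_1(t_1)+\tfrac12\big(1+r_2(t_1)\big)\ge0.932.$$
On $[-1,1]$ we have
$$u+2w_2(2u^2-1)\ge1.784u^2+u-0.893\ge1.4\,u_+(1+u_+)-1.04.$$
Averaging gives $r_1+2w_2r_2>0.24$. Thus $r_1+2w_2r_2u>0.24$ for all $u\in[0,1]$, and on this interval
$$p_t(u)\ge0.24-0.165-0.0092>0.06.$$

*The point $-0.84$.* By (9),
$$\tilde p(-0.84)\ge r_1-0.75r_2+0.1r_3-0.001=0.349-\mathsf E\,D(z_t),$$
where
$$D(z)=0.35+\cos z+0.75\cos2z+0.1\cos3z=(1+\cos z)(0.4\cos^2z+1.1\cos z-0.4).$$
Let $z_1=\arccos\big((\sqrt{185}-11)/8\big)=1.2395\ldots$ and $\zeta_1=b^{-1}(z_1)=0.7948\ldots$. The function $D$ decreases from $2.2$ to $0$ on $[0,z_1]$ and is nonpositive on $[z_1,\pi]$. Since $z_t\ge b$ for $\zeta\ge\zeta_0$,
$$\pi\,\mathsf E\,D(z_t)\le2.2\,\zeta_0+\int_{z_0}^{z_1}D\,(b^{-1})'\,dz\le2.2\,\zeta_0+\frac{\zeta_1-\zeta_0}{z_1-z_0}\int_{z_0}^{z_1}D\,dz.$$
The second step is Chebyshev's integral inequality, as $D$ decreases and $(b^{-1})'$ increases. The last integral equals $0.4738\ldots$, so
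$$\mathsf E\,D(z_t)\le\frac1\pi\Big(2.2\cdot0.344+\frac{0.452}{0.666}\cdot0.474\Big)<0.344.$$
Thus $\tilde p(-0.84)\ge0.005$.

*The interval $[-0.84,0]$.* For $\tau\in[0,1]$,
$$\tilde p(-0.84\tau)=\tau\,\tilde p(-0.84)+(1-\tau)\big(\tilde p(0)-4\cdot0.84^2\,w_3r_3\tau\big).$$
The last bracket is at least $0.24-0.055-0.156>0.005$, so $\tilde p\ge0.005$ on this interval. The terms with $m\ge4$ contribute at most $0.0023/\sin z_0<0.0043$ in absolute value. ∎

*Proof of Theorem 4.3 for $k_*$.* At time $t_1$, all labels $\zeta\ge\zeta_0$ have $u\in[-0.84,1]$, and $p_{t_1}>0$ on this interval by Lemma D.3. As long as $p$ stays positive there, these labels move forward, so Lemma D.3 continues to apply. By continuity, $p_t\ge0.0007$ on $[-0.84,1]$ for all $t\ge t_1$. Hence $y_t(\zeta)\to\infty$ for $\zeta\ge\zeta_0$.

These labels have mass greater than $0.89$, so $r_1,r_2,r_3\in[0.78,1]$ for large $t$. Then $\tilde p$ is increasing on $[-1,1]$, and
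$$p_t\ge\tilde p(-1)-0.0092\ge0.78\,(1+3\cdot0.0549)-0.893-0.0092>0.006.$$
Therefore $y_t(\zeta)\to\infty$ for every label. ∎

### D.4 Proof of Corollary 4.4

(a) Both $T$ and $|T_N-T_\varepsilon|$ are positive multiples of $\ln N$. For small $c>0$, the error in Theorem 4.1 therefore tends to zero in probability, uniformly on $[0,T+c\ln N]$. Theorem 4.3 gives the conclusion. In the case $k=k_{max}$ we also use that $G_N$ has a nondegenerate Gaussian limit, so that the associated time shift in Lemma 3.2 is tight.

(b) Here $Z\ne0$ by Proposition 4.2(i). The dynamics is the gradient ascent of
$$\mathcal E_\varepsilon(\mu)=\frac1{2\beta}\iint e^{\beta\langle(I+\varepsilon S)x,y\rangle}\,d\mu(x)\,d\mu(y),$$
and $|\mathcal E_\varepsilon-\mathcal E_0|\le C\varepsilon$. On $\mathcal C_k$, the energy $\mathcal E_0$ equals $\frac1{2\beta}\sum_{m\in\mathbb Z}I_{|m|k}(\beta)$. Since $I_n(\beta)$ is strictly decreasing in $n$ and $k_*<k_{max}$,
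$$\Delta_0:=\mathcal E_0(\mathcal C_{k_*})-\mathcal E_0(\mathcal C_{k_{max}})>0.$$

By Theorem 4.3, there is $\tau>0$ such that $\mathcal E_0(f^Z_\tau)\ge\mathcal E_0(\mathcal C_{k_{max}})+3\Delta_0/4$. For fixed $\varepsilon$, Theorem 4.1(b) shows that, with probability tending to one,
$$W_1(\mu_t,f^Z_{t-T_\varepsilon})\le2Ce^{C\tau}\varepsilon^c\qquad\text{for all }t\le T_\varepsilon+\tau.$$
We work on this event, with $\varepsilon$ small.

The measure $f^Z_t$ is $2\pi/k_*$-periodic, and $k_*$ does not divide $k_{max}$. Its Fourier coefficient of index $k_{max}$ is therefore zero, whereas that coefficient has modulus 1 on $\mathcal C_{k_{max}}$. This bounds $W_1(\mu_t,\mathcal C_{k_{max}})$ from below for $t\le T_\varepsilon+\tau$.

For later times, monotonicity of $\mathcal E_\varepsilon$ gives $\mathcal E_0(\mu_t)\ge\mathcal E_0(\mathcal C_{k_{max}})+\Delta_0/2$. Since $\mathcal E_0$ is Lipschitz in $W_1$, the distance is again bounded below by a constant independent of $\varepsilon$ and $N$. ∎
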